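# The steepest-edge simplex algorithm can require $2^{\Omega(m)}$ pivots to solve the maximum flow problem

Claude

*Autonomous unpublished manuscript*

We show that the steepest-edge primal simplex algorithm, which always augments along the shortest path that the basis tree offers, is not polynomial for the maximum flow problem. Started from the zero flow and a breadth-first tree, it performs $2^{\Omega(m)}$ nondegenerate pivots on a family of acyclic networks with $m$ arcs, however ties are broken. This answers a question of Goldfarb and Grigoriadis that was left open by Goldfarb and Hao. We also show that, for fixed $\gamma<1/7$, every rule that chooses a path at most $m^{\gamma}$ times as long as the shortest one can be forced to make $2^{m^{\Omega(1)}}$ pivots from the zero flow and a specially chosen tree.

*Key words:* Simplex method, steepest edge, maximum flow, exponential lower bound.

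## 1. Introduction

Much of the theory of the maximum flow problem grew out of the idea of augmenting along shortest paths. Dinic [5] and Edmonds and Karp [8] proved that $O(nm)$ such augmentations suffice in a network with $n$ nodes and $m$ arcs. Far faster algorithms are now known [2], but the problem remains a basic test case for the simplex method.

The simplex counterpart of this idea is the *steepest-edge* rule [14], one of the most successful pivot rules in practice [9]. On a maximum flow problem it selects the shortest of the source-to-sink paths that can be formed from the basis tree and one further arc [12]. In 1979 Goldfarb and Grigoriadis [11] asked whether the resulting algorithm is strongly polynomial. While trying to decide this, Goldfarb and Hao [13] found a different rule, based on distance labels, that needs at most $nm$ pivots; see also [10]. They left the original question open, and they also asked for a strongly polynomial primal simplex algorithm for minimum cost flows. Orlin [16] supplied the latter. The steepest-edge question has, to our knowledge, remained unanswered.

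Earlier work points in both directions. Steepest augmentation along circuits, rather than edges, is strongly polynomial for totally unimodular problems with a $0,\pm1$ objective [3]. Steepest-edge paths in the 1-norm have strongly polynomial length on 0/1 polytopes [4]. On the other hand, Goldfarb and Sit [15] gave general linear programs on which the rule is exponential, and Black [1] extended this to every norm. Those constructions control the slopes of the edges through the coefficients of the program. In a maximum flow problem this is impossible, since all improving arcs have the same reduced cost and all edge directions are $0,\pm1$ vectors.

The main purpose of this paper is to answer the question in the negative. For each $k$ we give an acyclic network with $34k+14$ arcs and $O(k)$-bit integer capacities on which the algorithm makes more than $7\cdot2^k$ pivots. It starts from the zero flow and a breadth-first tree, and no pivot is degenerate.

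We then show that relaxing the rule does not repair it. Suppose that any path at most $\rho$ times as long as the shortest may be chosen. We give a network with $O(k^2\rho^7)$ arcs, and an initial tree for the zero flow, on which *every* permitted sequence of choices takes at least $2^k$ pivots. This bound applies to rules that use randomization, memory or unlimited look-ahead.

Both constructions use the doubling scheme of Zadeh's minimum cost flow example [17], in which flow crosses a subnetwork first forwards and then backwards; see also [7]. Gadgets that make selected improving arcs unattractive are also familiar from other lower bounds, such as [6]. Our contribution is a way to impose such priorities, and to restore them exponentially often, using only the depths of nodes in the basis tree.

Section 2 fixes notation. In Section 3 we analyze a network with supplies and demands, and in Section 4 we turn it into an ordinary maximum flow problem. Section 5 introduces the device needed for relaxed rules, which are treated in Section 6. Section 7 contains some remarks and open problems.

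## 2. Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. We consider problems of the form

$$
\begin{aligned}
\text{maximize}\quad &\text{the net flow out of } s\\
\text{subject to}\quad &\sum_{(v,w)\in A}x_{v,w}-\sum_{(w,v)\in A}x_{w,v}=\sigma(v)\quad\forall v\ne s,t,\\
&l_e\le x_e\le c_e\quad\forall e\in A.
\end{aligned}\tag{1}
$$

We call $\sigma(v)$ the *supply* of $v$; it is zero unless specified. Bounds may be infinite, and an arc with no finite bound is *free*. The problem is *standard* if all supplies and lower bounds are zero and all capacities $c_e$ are positive integers. Our theorems concern standard problems; the general form is used only in intermediate steps.

In the usual linear programming formulation a return arc $(t,s)$ is added and is always basic. The other basic arcs form two trees that together span $V$: a tree $S$ rooted at $s$ and a tree $Z$ rooted at $t$. Each nonbasic arc is at a finite bound.

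A nonbasic arc $e=(v,w)$ is a *candidate* if $x_e=l_e$, $v\in S$ and $w\in Z$, or if $x_e=c_e$, $v\in Z$ and $w\in S$. It closes a unique $s$-$t$ path with the two trees. The number of arcs on this path,

$$\lambda(e)=\operatorname{depth}(v)+\operatorname{depth}(w)+1,$$

is the *length* of the candidate.

A pivot with *in-arc* $e$ sends as much flow as possible along this path and removes a blocking arc, the *out-arc*, from the basis. We call the pivot *nondegenerate* if the amount sent is positive and only one arc blocks. The slope of the corresponding edge, that is, the gain in objective per unit of Euclidean distance, is $(\lambda(e)+1)^{-1/2}$. The steepest-edge algorithm for a standard problem is therefore the following.

**Algorithm 1.**

*Step 0.* Set $x=0$ and choose an initial basis.

*Step 1.* If there is no candidate, stop; $x$ is optimal.

*Step 2.* Pivot on a candidate of least length and go to Step 1.

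In the *breadth-first* initial basis, $Z=\{t\}$ and $S$ is found by breadth-first search from $s$ along the directed arcs of $G-t$.

**Definition 1.** Let $\rho\ge1$. A pivot is *$\rho$-steep* if the length of its in-arc is at most $\rho$ times the least length of a candidate.

## 3. An exponential example with supplies

Fix $k\ge1$. We define a problem $K_k$ of the form (1) in which every arc has lower bound $0$ and no upper bound. It has nodes $a_j,b_j$ for $0\le j\le k$, with $s=a_k$ and $t=b_k$. It also has a *line* of nodes $d_0,\dots,d_{4k+1}$, joined by the arcs $(d_i,d_{i-1})$.

*Level* $0$ consists of the arcs $(d_0,a_0)$ and $(d_0,b_0)$. For $1\le j\le k$, level $j$ contains, for each $w\in\{a_j,b_j\}$, two nodes $u_w,v_w$ and the six arcs

$$(a_{j-1},u_w),\quad(u_w,w),\quad(u_w,d_{4j+1}),\qquad(w,v_w),\quad(v_w,b_{j-1}),\quad(d_{4j},v_w).$$

With $C=3k+2$, the supplies are

$$\sigma(u_w)=1,\quad\sigma(v_w)=-1,\quad\sigma(d_{4k+1})=k+1,\quad\sigma(a_j)=-\sigma(b_j)=2^jC\quad(j<k).$$

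**Definition 2.** A basis of $K_k$ is *regular* if

(i) the parent of $d_i$ is $d_{i-1}$ for $i\ge1$, and the parent of $d_0$ is $a_0$ or $b_0$;

(ii) for each $j\ge1$, the parent of $a_{j-1}$ is a node $u_w$ of level $j$ whose parent is $w$, and the parent of $b_{j-1}$ is a node $v_{w'}$ of level $j$ whose parent is $w'$;

(iii) each remaining node $u_w$ or $v_w$ is a leaf whose parent is either $w$ or a node of the line.

A leaf in (iii) is *loose* in the first case and *parked* in the second.

**Lemma 1.** *In a regular basis, every basic arc carries a positive flow smaller than $H=2^kC$.*

**Proof.** The arc between a node and its parent carries the total supply of the node's subtree if it points to the parent, and the negative of this total otherwise. We must therefore show that the total is positive at nodes of types $a,u,d$ and negative at nodes of types $b,v$.

The subtree of $d_i$ contains the supply $k+1$ and at most $k$ parked $v$-nodes, so its total is positive. Now consider the proper descendants of $a_j$ or $b_j$, where $j<k$. Their positive supplies sum to at most $(2^j-1)C+3k+1<2^jC$, and so do the absolute values of their negative supplies. Hence the total has the sign of the supply of $a_j$ or $b_j$ itself. The claim for the $u$- and $v$-nodes follows. The same estimate with $j=k$ gives the upper bound. $\square$

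Consequently, if exchanging a candidate $e$ for a basic arc $e'$ turns one regular basis into another, then the pivot on $e$ is nondegenerate and has out-arc $e'$. Indeed, the two basic solutions differ by a positive flow along the path closed by $e$, and $e'$ is the only arc of that path whose flow ends at zero.

In a regular basis, $a_j$ and $b_j$ have depth $2(k-j)$ and $d_i$ has depth $2k+1+i$, whichever tree they are in. Adding depths gives the following property, where $\mu_j=4k+2j+3$.

**Property 1.** *In a regular basis, a candidate of level $0$ has length $4k+2$. A candidate of level $j\ge1$ has length*

(a) *$\mu_j$, if it is $(w,v_w)$ or $(d_{4j},v_w)$;*

(b) *$\mu_j+1$, if it is $(u_w,w)$ or $(u_w,d_{4j+1})$;*

(c) *at least $\mu_j+2$, if it joins a parked node to $a_{j-1}$ or $b_{j-1}$;*

(d) *at most $4k$, if it joins a loose node to $a_{j-1}$ or $b_{j-1}$.* $\square$

We call a candidate of type (d) a *shortcut*. Parking a node before it can create a shortcut is what keeps the higher levels waiting while the lower levels work.

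For $\{p,q\}=\{a_j,b_j\}$ we define a state $R_j(p)$ of levels $0,\dots,j$. In $R_0(p)$ the parent of $d_0$ is $p$. For $j\ge1$, the state $R_j(p)$ is given by three conditions:

- the parents of $a_{j-1}$ and $b_{j-1}$ are $u_p$ and $v_q$, respectively;
- $u_q$ and $v_p$ are parked;
- the lower levels are in state $R_{j-1}(a_{j-1})$.

**Lemma 2.** *Let $\{p,q\}=\{a_j,b_j\}$. Suppose that a regular basis is in state $R_j(p)$, that $p\in S$ and $q\in Z$, and that no level above $j$ has a shortcut. Then the next $7\cdot2^j-6$ steepest-edge pivots are uniquely determined, keep the basis regular, and exchange only arcs of levels $0,\dots,j$. They lead to state $R_j(q)$, with the line in $Z$ and no candidate in levels $0,\dots,j$.*

**Proof.** Pivots of the kind described leave $a_i$ and $b_i$ in their trees for $i\ge j$. They also do not move the loose nodes of levels above $j$. Hence they create no shortcut there, and all candidates above level $j$ have length at least $\mu_{j+1}=\mu_j+2$.

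If $j=0$, the arc $(d_0,q)$ is the unique shortest candidate and replaces $(d_0,p)$, as required.

Let $j\ge1$ and write $a=a_{j-1}$, $b=b_{j-1}$, $d=d_{4j}$ and $d'=d_{4j+1}$. Level $j$ has no loose node, $a\in S$ and $b\in Z$. By induction, the lower levels pass from $R_{j-1}(a)$ to $R_{j-1}(b)$, leaving the line in $Z$.

We claim that the next five pivots are the first five rows of the table below. Its second column lists those of $a,b,u_p,u_q,v_p,v_q$ and the line that lie in $S$ before the pivot.

| | In $S$ | Candidates of level $j$ | In-arc | Out-arc |
|---|---|---|---|---|
| 1 | $a,u_p$ | $(p,v_p),(u_p,d'),(a,u_q)$ | $(p,v_p)$ | $(d,v_p)$ |
| 2 | $a,u_p,v_p$ | $(v_p,b),(u_p,d'),(a,u_q)$ | $(v_p,b)$ | $(v_q,b)$ |
| 3 | all but $v_q$ | $(d,v_q),(u_q,q)$ | $(d,v_q)$ | $(q,v_q)$ |
| 4 | all | $(u_q,q)$ | $(u_q,q)$ | $(u_q,d')$ |
| 5 | all but $u_q$ | $(a,u_q)$ | $(a,u_q)$ | $(a,u_p)$ |
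| 6 | $b,u_p,v_p$ | $(u_p,d')$ | $(u_p,d')$ | $(u_p,p)$ |

The lower levels have no candidates in rows 1 and 2, by induction. They have none in rows 3–5, because all their arcs then have both ends in $S$. By Property 1, the stated in-arc is in each case the unique shortest candidate. Each exchange gives a regular basis, so the out-arcs are also as stated.

After row 5 we have $b\in S$ and $a\in Z$. The only loose node of level $j$ is $u_p$, and $(a,u_p)$ is not a candidate. The induction hypothesis therefore applies again. The lower levels return to $R_{j-1}(a)$, ending with no candidates and with the line in $Z$.

Row 6 is now forced, and it produces $R_j(q)$. Of the listed nodes only $b$ and $v_p$ remain in $S$, so level $j$ has no candidate. The number of pivots is $2(7\cdot2^{j-1}-6)+6=7\cdot2^j-6$. $\square$

With $j=k$, Lemma 2 shows that the steepest-edge rule needs $7\cdot2^k-6$ pivots to solve $K_k$ from the basis $R_k(a_k)$.

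## 4. An exponential lower bound for Algorithm 1

We now construct a standard problem $G_k$ on which Algorithm 1 builds the basis $R_k(a_k)$ by itself. Let $S^*$ and $Z^*$ be the trees of this basis and let $x^*$ be its flow. The tree $Z^*$ consists of the nodes $b_j$ and $v_{b_j}$.

Start from the graph of $K_k$, without supplies. Reverse the arc $(d_0,a_0)$ and, for each $j\ge1$, the arcs

$$(a_{j-1},u_{a_j}),\quad(u_{a_j},a_j),\quad(d_{4j},v_{a_j}),\quad(b_j,v_{b_j}),\quad(v_{b_j},b_{j-1}).$$

All arcs of $S^*$ now point towards $d_0$, and all arcs of $Z^*$ point towards $b_k$. Put $h=4k+3$ and add a new source $s$, a new sink $t$, and the following arcs:

- a *feeder* $(s,w)$ for every node $w$ of $K_k$, with capacity $1$ if $w$ is one of the nodes $u_{b_j}$ and capacity $H$ otherwise;
- the arc $(d_0,t)$;
- a path of $h$ arcs from $s$ to $a_k$, and a path of $h$ arcs from $b_k$ to $t$.

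Each node $w$ of $K_k$ has a *route* to $t$, either through $S^*$ and $(d_0,t)$ or through $Z^*$ and the path from $b_k$. Let $\delta(w)$ be the number of arcs on this route.

Let $\bar x$ be the following flow. It saturates every feeder, sends one further unit along the path from $s$ to $a_k$, and carries all of this to $t$ along the routes. Give $(d_0,t)$ the capacity $\bar x_{d_0,t}$, and give each reversed arc $e$ the capacity $\bar x_e+x^*_e$. For the moment, the remaining arcs have infinite capacity.

The breadth-first basis is unique. It consists of the feeders and the two added paths without their last arcs.

**Lemma 3.** *From the breadth-first basis, the first $10k+5$ pivots of Algorithm 1 on $G_k$ are nondegenerate. However ties are broken, they lead to the flow $\bar x$ and to the basis formed by $S^*$, $Z^*$ and the two added paths.*

**Proof.** We first show that

$$\delta(w')\ge\delta(w)\quad\text{for each arc }(w,w')\text{ of }K_k\text{ outside }S^*\text{ and }Z^*.\tag{2}$$

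No such arc starts in $Z^*$. Those that end in $Z^*$ satisfy (2), because $\delta\le h$ on $S^*$ and $\delta\ge h$ on $Z^*$. The others are $(a_{j-1},u_{b_j})$, $(a_j,v_{a_j})$ and $(u_{a_j},d_{4j+1})$. The values of $\delta$ at their ends are $(2j,4j+3)$, $(2j+2,4j+2)$ and $(2j+1,4j+2)$, respectively. This proves (2).

Call a node of $K_k$ *drained* if its feeder is saturated and nonbasic and its route is basic. Suppose, as is true initially, that every undrained node is a child of $s$ with an empty feeder, and that no reversed arc is saturated.

An undrained node $w$ with least $\delta(w)$ has exactly one nonbasic arc on its route. That arc is a candidate of length $1+\delta(w)\le h+2k+1$. By (2), every candidate that is an arc of $K_k$ outside $S^*$ and $Z^*$ is longer. The last arc of the path from $s$ to $a_k$, if it is a candidate, is also longer, since its length is $h+\delta(a_k)=h+2k+2$.

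Hence the in-arc completes the route of some undrained node. Only the feeder of that node blocks, since flows never exceed $\bar x$ and $(d_0,t)$ has a spare unit. The node becomes drained, and our supposition is preserved.

After $10k+4$ pivots all nodes of $K_k$ are drained. The only candidate is then the last arc of the path from $s$ to $a_k$. One unit is sent, and $(d_0,t)$ leaves the basis. $\square$

**Theorem 1.** *For every $k\ge1$ there is a standard maximum flow problem on an acyclic network with $n=18k+10$ nodes, $m=34k+14$ arcs and capacities $O(k^22^k)$ with the following property. From the breadth-first basis, Algorithm 1 performs exactly $7\cdot2^k+10k-1$ pivots, however ties are broken. All of these pivots are nondegenerate.*

**Proof.** After the pivots of Lemma 3, the feeders and $(d_0,t)$ are saturated. They never become candidates, since $s\in S$ and $t\in Z$.

To a flow $x$ of $K_k$ associate the flow of $G_k$ that equals $\bar x_e-(x_e-x_e^*)$ on reversed arcs and $\bar x_e+(x_e-x^*_e)$ on the other arcs of $K_k$. On a reversed arc, the bound $x_e\ge0$ becomes the capacity. On an unreversed arc outside the line we have $\bar x_e=x^*_e$, so the bound is unchanged.

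On reversed arcs and on arcs of the line we have $\bar x_e\ge H$. By Lemma 1, their flows in $G_k$ are therefore positive for every regular basis. Candidates correspond in the two problems, and their lengths differ by the constant $2h$. Hence Algorithm 1 now performs the $7\cdot2^k-6$ pivots of Lemma 2 and stops.

A topological order of the nodes inherited from $K_k$ is

$$a_k,u_{a_k},a_{k-1},\dots,a_0;\quad\text{the nodes }u_{b_j},v_{a_j};\quad d_{4k+1},\dots,d_0;\quad b_0,v_{b_1},b_1,\dots,b_k.$$

Thus $G_k$ is acyclic, and no arc carries more than the final flow value, which is $O(kH)$. The infinite capacities can be replaced by this value plus one.

Finally, $K_k$ has $10k+4$ nodes and $16k+3$ arcs, which gives the stated values of $n$ and $m$. $\square$

## 5. Gates and relays

In $K_k$ a waiting candidate may be only one arc longer than the chosen one, so a relaxed rule is free to take it. To defeat all $\rho$-steep rules we need candidates that stay very long while they wait and become short just before they are needed.

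Fix integers $k,\rho\ge1$ and put

$$N=7\rho^3,\qquad B=31kN,\qquad M=3\rho B,\qquad D=5\rho^2B,\qquad W=10N+4.$$

These values satisfy

$$2\rho B<M,\qquad\rho(B+M)<D,\qquad\rho(B+D)<NB.\tag{3}$$

A *long arc* of length $L$ is a free arc that stands for a path of $L$ free arcs. It is always basic and contributes $L$ to the length of a path. All other arcs are *unit arcs*. Our network will have at most $B$ arcs, counting each long arc once. The length of a candidate therefore exceeds the total length of the long arcs on its path by at most $B$.

Both devices below have an integer *threshold* $\theta$. Each is entered from its *inlets* by two arcs $f,g$ and left towards its *outlets* by two arcs $f',g'$. The only bounds on these four arcs are

$$x_f\le\theta+1,\qquad x_{f'}\le\theta,\qquad x_g\ge0,\qquad x_{g'}\ge-1.\tag{4}$$

The *current* of the device is $I=x_f+x_g=x_{f'}+x_{g'}$.

**Definition 3.** A *gate* has one inlet, one outlet and two inner nodes joined by a long arc of length $M$. The arcs $f,f'$ form a path from the inlet to the outlet through one inner node, and $g,g'$ form such a path through the other.

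A gate is *low* if $f,f'$ are basic and $g,g'$ are not, and *high* in the opposite case. The basic arcs of a low gate are strictly within their bounds exactly when $I<\theta-1$. For a high gate the condition is $I>\theta+1$. In both states all nodes of the gate are in one tree, so the gate contains no candidate.

When the current of a low gate rises to $\theta-1$, the arc $f'$ leaves the basis. The only candidate in the gate is then $g'$, and its path contains the long arc. If $g'$ enters, two units are sent and $f$ leaves. The only candidate in the gate is then $g$, whose path avoids the long arc and whose entry makes the gate high.

**Definition 4.** A *relay* with threshold $\theta$ consists of the following parts.

(i) Nodes $p_0,\dots,p_N$ and $q_0,\dots,q_N$. The arc $f$ enters $p_0$, $f'$ leaves $p_N$, $g$ enters $q_0$, and $g'$ leaves $q_N$.

(ii) For $1\le i\le N$, a gate $P_i$ from $p_{i-1}$ to $p_i$ with threshold $\theta-10(N+1-i)$, and a gate $Q_i$ from $q_{i-1}$ to $q_i$ with threshold $10i$.

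(iii) A *line* $\hat p_0,\dots,\hat p_N,\hat q_0,\dots,\hat q_N$ of long arcs. Its middle arc $(\hat p_N,\hat q_0)$ has length $D$, and the others have length $B$.

(iv) *Taps* $(\hat p_i,p_i)$ and $(\hat q_i,q_i)$ for $0\le i\le N$, with lower bound $0$ and no upper bound.

(v) Supplies $2$ at each of $\hat p_N,\hat q_0$, and $-2$ at each of $p_N,q_0$.

We write $f(P_i)$, and so on, for the arcs of a gate, and keep the plain letters for those of the relay.

A relay is *low* if $f,f'$ are basic, $g,g'$ are not, all its gates are low, and the basic taps are those at $p_0$ and $q_0$. These taps then carry $3$ and $1$ units. The gates $P_i$ have current $I+3$, and the gates $Q_i$ have current $-1$. All basic arcs are strictly within their bounds exactly when $I<\theta-W$. At $I=\theta-W$ only $f'(P_1)$ blocks.

A relay is *high* if $g,g'$ are basic, $f,f'$ are not, all its gates are high, and the basic taps are those at $q_N$ and $p_N$. These taps then carry $3$ and $1$ units. The gates $P_i$ have current $\theta+1$, and the gates $Q_i$ have current $I-\theta-3$. All basic arcs are strictly within their bounds exactly when $I>\theta+W$. At $I=\theta+W$ only $g(Q_N)$ blocks.

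We call a relay *critical* if $|I-\theta|\le W$. In the low and high states,

$$x_{f'}=\min\{I+1,\theta\},\qquad x_g=\max\{0,I-\theta-1\}.\tag{5}$$

In these states all inner nodes lie in one tree. The unused chain of gates is joined to the used one through the middle arc and $N$ further arcs of the line. This gives:

**Property 2.** *A low or high relay joins one inlet to one outlet by basic unit arcs. Its only possible candidates are the two nonbasic arcs among $f,f',g,g'$, and these have length greater than $NB$.* $\square$

A relay is its own mirror image. To see this, exchange inlets with outlets and $p_i,\hat p_i$ with $q_{N-i},\hat q_{N-i}$. Then $f,f'$ correspond to the reversals of $g',g$, and $P_i$ corresponds in the same way to $Q_{N+1-i}$. Bounds and supplies agree after constants are added to the flows. This symmetry replaces $I-\theta$ by $\theta-I$ and exchanges low with high.

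**Lemma 4.** *Suppose that a pivot has just raised the current of a low relay to $\theta-W$, and that*

(a) *its inlets are joined to $s$, and its outlets to $t$, by basic unit arcs outside the relay;*

(b) *every candidate outside the relay has length greater than $NB$.*

*Disregard the bounds on basic arcs outside the relay. Then every sequence of $\rho$-steep pivots raises the current to $\theta+W$ by nondegenerate pivots that exchange only arcs of the relay, and (5) holds throughout. The next in-arc makes the relay high.*

*The symmetric statement holds for a high relay whose current has just fallen to $\theta+W$, with $s$ and $t$ exchanged.*

**Proof.** By symmetry it suffices to prove the first statement. Pivots inside the relay preserve (a) and (b). At each step we shall find a candidate of length at most $B+D$, so by (3) no arc outside the relay can enter.

There will always be two basic taps, carrying $3$ and $1$ units between pivots. We call the node $p_r$ or $q_r$ whose tap carries $3$ units the *head*.

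*First half.* For $1\le i\le N$, stage $i$ begins when $f'(P_i)$ has just left the basis. We maintain that at this moment the gates $P_1,\dots,P_{i-1}$ are high, the gates after $P_i$ are low, the tap at $q_0$ carries one unit, and the head is $p_r$ with $r\ge i-1$.

The gates $P_1,\dots,P_r$ have current $I$, and the remaining $P$-gates have current $I+3$. Their thresholds are $10$ apart, and the last is $\theta-10$. Hence no later gate, and neither $f$ nor $f'$, can block until $P_i$ has become high.

The candidates in the relay at the start of stage $i$ are the following:

1. The arc $g'(P_i)$, whose length lies between $M$ and $B+M$.
2. One of $g$ and $g'$. Its path contains the middle arc of the line, so its length is at least $D$.
3. If $r=i-1$, so that the line is in $S$, the taps at $p_i,\dots,p_N$. The tap at $p_i$ has length at most $2B$.

If $r=i-1$, then by (3) the in-arc is one of these taps. Whichever is chosen, three units are sent and the tap at $p_{i-1}$ leaves. We may thus assume that $r\ge i$.

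The line is now in $Z$, so only the first two candidates exist. By (3), $g'(P_i)$ enters and $f(P_i)$ leaves. The candidates in the relay are then $g(P_i)$, of length at most $B$, and $g$, of length at least $D$. Hence $g(P_i)$ enters.

If $i<N$, the out-arc is $f'(P_{i+1})$, and stage $i+1$ begins. If $i=N$, the head is $p_N$ and the out-arc is $f'$, at $I=\theta-1$.

*Crossing.* All inner nodes are now in $S$, and the only candidate in the relay is $g'$. Its path runs through the $P$-gates, the tap at $p_N$, the middle arc, the tap at $q_0$ and the $Q$-gates. Its length is at most $B+D$, so it enters. Two units are sent and $f$ leaves.

The tap at $p_N$ now carries one unit, the head is $q_0$, and the $Q$-gates have current $1$. All inner nodes are in $Z$. The only candidate in the relay is $g$, of length at most $B$. It enters, and $f'(Q_1)$ leaves.

*Second half.* With the head at $q_r$, the gates $Q_1,\dots,Q_r$ have current $I-\theta-3$, and the remaining $Q$-gates have current $I-\theta$. The $P$-gates hang from the line and yield no candidates. The arcs $f$ and $f'$ are saturated and, by (a), are not candidates either.

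The argument of the first half therefore applies to $Q_1,\dots,Q_N$, with the second kind of candidate absent. When $f(Q_N)$ leaves, the head is $q_N$ and $I=\theta+W$. The next in-arc is $g(Q_N)$, which makes the relay high.

Finally, $x_g=0$ and $x_{f'}=I+1$ until $f'$ leaves at $I=\theta-1$. Next, $x_g=0$ and $x_{f'}=\theta$ until $f$ leaves at $I=\theta+1$. After that, $x_f=\theta+1$ and $x_{f'}=\theta$. This proves (5). $\square$

## 6. Relaxed versions of Algorithm 1

Define $U_0=3W$ and, for $j\ge1$,

$$\alpha_j=U_{j-1},\qquad\beta_j=\alpha_j+3W,\qquad U_j=\alpha_j+\beta_j+j.$$

The problem $J_{k,\rho}$ has nodes $a_j,b_j$ for $0\le j\le k$, a source $s'$, and the sink $b_k$. It has a free unit arc $(a_0,b_0)$ and an arc $(s',a_k)$ with bounds $-k$ and $U_k$. For $1\le j\le k$, level $j$ consists of two relays:

- $X_j$ has threshold $\alpha_j$. Its arcs $f,g$ start at $a_j$, its arc $f'$ ends at $a_{j-1}$, and its arc $g'$ ends at $b_{j-1}$.
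- $Y_j$ has threshold $\beta_j$. Its arc $f$ starts at $b_{j-1}$, its arc $g$ starts at $a_{j-1}$, and its arcs $f',g'$ end at $b_j$.

A relay has $14N+7\le15N$ arcs, so the network has at most $B-3$ arcs. The estimates of Section 5 thus remain valid if three more unit arcs are added to every path, as will happen below.

By flow conservation, $X_j$ and $Y_j$ have the same current $\phi_j$, and $\phi_k$ is the objective value. Let $\phi_0$ be the flow on $(a_0,b_0)$. Whenever all relays satisfy (5), conservation at $a_{j-1}$ gives

$$\phi_{j-1}=\min\{\phi_j+1,\alpha_j\}-\max\{0,\phi_j-\beta_j-1\}.\tag{6}$$

As $\phi_j$ sweeps across $[-j,U_j]$ in either direction, $\phi_{j-1}$ sweeps across $[-(j-1),U_{j-1}]$ once upwards and once downwards.

**Lemma 5.** *Let $-k\le\phi_k\le U_k$ and let (6) hold for all $j$. Then at most one relay is critical, and none is critical if $\phi_k$ equals $-k$ or $U_k$. If a relay of level $j$ is critical, then $\phi_i\notin[\alpha_i-W,\beta_i+W]$ for all $i>j$.*

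**Proof.** Call level $j$ *quiet* if $\phi_j$ is within $W$ of $-j$ or of $U_j$. Suppose that level $j\ge1$ is quiet. Since $\alpha_j\ge3W$, neither of its relays is critical, and by (6) level $j-1$ is quiet too. Thus no relay at or below a quiet level is critical.

If $\phi_i\in[\alpha_i-W,\beta_i+W]$, then (6) puts $\phi_{i-1}$ within $W$ of $\alpha_i=U_{i-1}$. Hence no relay below level $i$ is critical. Finally, $X_i$ and $Y_i$ cannot both be critical, since $\beta_i-\alpha_i>2W$. $\square$

Let $x^\circ$ be the basic solution in which all relays are low and $(s',a_k)$ is nonbasic at its lower bound. Here $\phi_j=-j$ for all $j$, so every basic arc is strictly within its bounds.

**Lemma 6.** *Every sequence of $\rho$-steep pivots from $x^\circ$ to an optimal solution of $J_{k,\rho}$ has at least $2^k$ pivots, all nondegenerate.*

**Proof.** Call a pivot a *transit* if, once its in-arc has been added, every relay is low or high. The first pivot is a transit, since its only candidate is $(s',a_k)$.

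Equation (6) holds during a transit. The transit ends either when $\phi_k=U_k$, which is optimal, or when some relay becomes critical. By Lemma 5, exactly one arc blocks.

Suppose that a relay of level $j$ becomes critical. We verify the hypotheses of Lemma 4. By Lemma 5, the two relays of each higher level are both low or both high. Hence $a_j$ and $b_j$ are joined to the source and the sink, in some order, by basic unit arcs. The lower levels and the arc $(a_0,b_0)$ join $a_{j-1}$ to $b_{j-1}$ by basic unit arcs.

If the critical relay is $X_j$, then $Y_j$ is low and joins these two nodes to $b_j$. If it is $Y_j$, then $X_j$ is high and joins them to $a_j$. In either case the inlets are joined to $a_j$ and the outlets to $b_j$. The transit raised the current if $a_j\in S$ and lowered it otherwise. This gives (a) or its mirror image. Property 2 gives (b).

Equation (5) holds for the critical relay during the pivots of Lemma 4, so (6) continues to hold. By Lemma 5, no other relay becomes critical meanwhile, and $\phi_k<U_k$. The disregarded bounds are therefore never reached. The relay passes through its critical interval, and another transit begins.

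It follows that (6) holds during the whole run, while $\phi_k$ rises from $-k$ to $U_k$. Hence $\phi_1$ makes $2^{k-1}$ sweeps. In each sweep both relays of level $1$ pass through their critical intervals, and each passage requires pivots of its own. $\square$

It remains to obtain a standard problem and to start from the zero flow.

**Theorem 2.** *For all integers $k,\rho\ge1$ there are a standard maximum flow problem with $O(k^2\rho^7)$ arcs and capacities of $O(k+\log\rho)$ bits, and a basis for the zero flow, with the following property. Every sequence of $\rho$-steep pivots from this basis to a maximum flow has at least $2^k$ pivots, all nondegenerate.*

**Proof.** A pivot changes each arc flow by at most the gain in objective value. We may therefore replace every infinite bound of $J_{k,\rho}$ by $x_e^\circ\pm(U_k+k+1)$, which is never reached. Shift the flows so that all lower bounds are zero, and double all data.

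Now $x^\circ$ is zero on the nonbasic arcs. The basic arcs form a tree $T$ spanning all nodes except $s'$. On each of them, $x^\circ$ is a positive even integer below the capacity. We remove the supplies and add arcs that force every $\rho$-steep sequence to build $x^\circ$.

*Construction.* Take a walk $z_1,\dots,z_R$ from $b_k$ to $b_k$ that traverses each arc of $T$ twice, treating long arcs as single arcs. By repeating nodes, we arrange that $R$ is odd and that each traversed arc points from the node with odd index to the node with even index. This can be done with $R\le4B-2$.

For $1\le i<R$, let $\Delta_i$ be half of $x^\circ$ on the arc between $z_i$ and $z_{i+1}$, or $1$ if $z_i=z_{i+1}$. Put $\Delta_0=0$ and $\Delta_R=2$. Add a source $s=y_{-1}$, a sink $t=y_0$, nodes $y_1,\dots,y_R$ and $t'$, and the following arcs:

- *links* $(y_i,z_i)$ for odd $i$ and $(z_i,y_i)$ for even $i$, with capacity $\Delta_{i-1}+\Delta_i$;
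- *chain arcs* $e_i=(y_{i-2},y_i)$ for odd $i$ and $e_i=(y_i,y_{i-2})$ for even $i$, where $1\le i\le R$;
- the arcs $(s,s')$, $(b_k,t')$ and $(t',t)$;
- two *detours* of $9\rho^3B$ arcs each, one from $s$ to $s'$ and one from $t'$ to $t$, in which the arcs incident to $s$ and $t$ have capacity $1$.

The other new arcs receive a capacity larger than the final flow value. The initial basis consists of $T$, the links, $e_1$ and the detours.

*Building $x^\circ$.* We claim that for $1\le i<R$, pivot $i$ has in-arc $e_{i+1}$, sends $\Delta_i$ units, and removes the link at $y_i$.

Before this pivot, the nodes $y_1,\dots,y_i$ are in $S$ for odd index and in $Z$ for even index. The tree $T$ and the later $y$-nodes hang from $y_i$, whose link has residual capacity $\Delta_i$. The earlier links are saturated and are not candidates.

There are thus two candidates. One is $e_{i+1}$, of length at most $R+2+D\le9\rho^2B$. The other is $(s',a_k)$ or $(b_k,t')$. Its path contains a detour, so its length exceeds $9\rho^3B$. Hence $e_{i+1}$ enters. All arcs of its path are forward arcs, and only the link at $y_i$ blocks. This proves the claim.

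*Starting the main run.* After these pivots $T$ carries $x^\circ$ and hangs from $y_R\in S$. Each of the next four pivots has a single candidate.

1. The arc $(b_k,t')$ enters, and one unit saturates the detour to $t$.
2. The arc $(t',t)$ enters, and one unit saturates the link at $y_R$.
3. The arc $(s',a_k)$ enters, and one unit saturates the detour from $s$.
4. The arc $(s,s')$ enters and completes the first transit of Lemma 6, which sends at least two units in all because the data were doubled.

The saturated links and detour arcs never become candidates again. From here on the candidates are those of $J_{k,\rho}$, with three more unit arcs on each path, so Lemma 6 applies.

*Size.* Replace every long arc by a path. The $4kN$ gates contribute $4kNM=O(k^2\rho^7)$ arcs, which dominates all other contributions. Since $U_k=O(2^kW)$, all capacities are $O(2^kWB)$. $\square$

**Corollary 1.** *For every $\gamma$ with $0\le\gamma<1/7$ there are an $\varepsilon>0$ and arbitrarily large standard problems, each with a basis for the zero flow, on which every $m^\gamma$-steep rule needs at least $2^{m^\varepsilon}$ pivots.*

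**Proof.** Take $\rho=k^c$ in Theorem 2, where $c$ is an integer with $c/(2+7c)>\gamma$. Then $m=O(k^{2+7c})$, so $m^\gamma\le\rho$ for large $k$. Any $\varepsilon<1/(2+7c)$ will do. $\square$

## 7. Some observations

Theorem 1 is best possible up to the constant in the exponent, since a run without cycling visits at most $3^m$ bases. It also nearly attains the trivial pseudo-polynomial bound. With integer capacities and maximum flow value $F$, there are at most $F$ nondegenerate pivots, and Algorithm 1 makes $\Omega(F/\log^2F)$ of them on $G_k$.

Any $p$-norm with $p<\infty$ ranks the candidates by length, so Theorem 1 holds for all these norms. An edge whose slope is within a factor $\kappa$ of the best gives a $2\kappa^2$-steep pivot. Theorem 2, with $\rho\ge2\kappa^2$, therefore covers inexact edge weights that guarantee this accuracy. It also covers the steepest-edge rule after any rescaling of the variables by factors within a ratio $\kappa$ of one another, even if these factors are chosen for the given network.

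The constructions show why the labels of Goldfarb and Hao succeed where depths fail. Their labels are distances that may use nonbasic arcs, so a parked node has a small label even when it lies deep in its tree. By Corollary 1, any rule that is polynomial from every initial tree must sometimes choose a path more than $m^{\gamma}$ times as long as the shortest one available.

Two questions remain. First, every pivot is $n$-steep, so polynomial $\rho$-steep rules exist for $\rho=n$; we do not know where between $m^{1/7-o(1)}$ and $n$ they first appear. Second, unlike Theorem 1, Theorem 2 uses a specially chosen initial tree. We do not know whether it holds for the breadth-first basis.
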